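# Sample Size Thresholds for Cayley Distributions on $SO(n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cayley distributions were introduced to model the rotation-valued restriction maps of a Bayesian sheaf neural network. We ask how many observed rotations are needed to fit one by maximum likelihood, and we find the exact answer in every dimension. The estimate almost surely exists and is unique precisely when the sample size is at least three for $n\equiv 2 \pmod 4$, at least seven for $n=4$, and at least five for all other $n$. We also describe what goes wrong at each smaller sample size. At certain critical sizes the likelihood is almost surely bounded, yet its supremum is attained with probability strictly between zero and one. Finally, we determine the threshold for the larger family generated by Möbius transformations, where the dependence on $n$ modulo four disappears.

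**Keywords:** Cayley distribution, rotation group, maximum likelihood threshold, isotropic subspace, Poisson kernel.

## 1 Introduction

Sheaf neural networks attach linear maps to the node-edge incidences of a graph, and these maps are often taken to be rotations. To treat them as random variables, Gillespie, Bou Hamdan, Schizas, Boothe and Maroulas [11] constructed the *Cayley distributions* $\mathcal C_n(M,\kappa)$ on $SO(n)$. Each is specified by a central rotation $M$ and a scalar concentration $\kappa$, is easy to sample, and has an explicit density.

In [11] the parameters are produced by a network and rotations are drawn from them. Here we consider the inverse problem. Given $N$ rotations, such as the values of one restriction map over several forward passes, is there a single Cayley distribution that fits them best?

The family has only one more parameter than $SO(n)$ has dimensions, so one might expect two observations to suffice. They never do. The required number stays bounded as $n$ grows, but it oscillates with period four. For the stalk dimensions $2,3,4,5$ used in [11], it equals $3,5,7,5$.

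**This paper makes three contributions.**

1. We determine the **exact maximum likelihood threshold** of the Cayley family for every $n\geq2$, and we identify the type of failure at every smaller sample size (Theorem 1).
2. We give **two arguments that replace geodesic convexity**, which the family lacks for $n\geq 3$. An anticommutator identity yields almost sure uniqueness. An expansion at $\kappa=1$ yields open sets of samples whose likelihood is bounded but has no maximizer.
3. We determine the **threshold of the Möbius family**, which contains the Cayley family and is geodesically convex (Theorem 2).

### 1.1 Related Work

For $n=2$ the Cayley distributions are the wrapped Cauchy distributions, and the threshold three is classical [6, 14]. For $n=3$ they correspond to a subfamily of the angular central Gaussian distributions on $S^3$ [11]. The full angular Gaussian family has threshold five [18, 3]. This gives existence in the subfamily for $N\geq5$, but it gives neither uniqueness nor sharpness there. We know of no earlier threshold for $n\geq4$. The distributions of León, Massé and Rivest [15] share the name but form a different family. Estimation for the matrix Fisher family is treated in [16].

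Likelihoods of Cauchy type are usually studied through convexity on a symmetric space [10, 12]; see also [13] for the sphere. The Möbius family of Section 4 is a known example. It is a Poisson kernel in random matrix theory [4], and Ševera [17, §3.3.2] notes the convexity of its negative log-likelihood.

The closest work is that of Auderset, Mazza and Ruh [2]. For the analogous family on the Grassmannian of $r$-planes in $\mathbb R^m$, they prove almost sure existence and uniqueness when $N>m^2/(r(m-r))$. They also exhibit a sample size at which a unique estimate exists with probability strictly between zero and one. Our samples lie in a null subset of such a Grassmannian, so their theorem does not apply, but we adapt their stability criterion and their dimension count. Related thresholds for matrix normal models are obtained in [1, 8, 9].

The idea of proving almost sure uniqueness by differentiating with respect to the data appears in general form in Cox [7].

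### 1.2 Overview

Section 2 rewrites the Cayley likelihood in terms of isotropic subspaces. Section 3 states the main theorem and derives it from five propositions. Section 4 treats the Möbius family, and Section 5 lists what remains open. The longer proofs are in the appendices.

## 2 Preliminaries

Throughout, $n\geq2$, $|\cdot|$ is the Euclidean or Frobenius norm, and $\{A,B\}=AB+BA$. For a subspace $K$, we write $\Pi_K$ for the orthogonal projection onto $K$ and $A_K$ for the compression $\Pi_KA|_K$.

### 2.1 Cayley Distributions

**Definition 1** ([11])**.** Let $C(A)=(I-A)^{-1}(I+A)$ for $A\in\mathfrak{so}(n)$. Given $M\in SO(n)$ and $0\leq\kappa<1$, put $\epsilon=\frac{1-\kappa}{1+\kappa}$. Then $\mathcal C_n(M,\kappa)$ is the law of $C(\epsilon\, C^{-1}(X))M$, where $X$ is uniform on $SO(n)$.

By [11, Theorem 1], its density with respect to the Haar probability measure is

$$f_n(P;M,\kappa)=(1-\kappa^2)^{n(n-1)/2}\det(PM^{\mathsf T}-\kappa I)^{1-n}.$$

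All pairs $(M,0)$ give the uniform distribution and are regarded as one parameter.

### 2.2 Rotations as Isotropic Subspaces

Equip $\mathbb R^n\oplus\mathbb R^n$ with the bilinear form whose matrix is $J=\begin{pmatrix}0&I\\I&0\end{pmatrix}$, and let $G$ be its isometry group. Write $U^\circ$ for the orthogonal complement of $U$ under this form. A subspace $U$ is *isotropic* if $U\subseteq U^\circ$.

**Definition 2.** For $P\in O(n)$, let $L_P$ be the span of the orthonormal columns of

$$V_P=\frac12\begin{pmatrix}I+P\\ I-P\end{pmatrix}.$$

The space $L_P$ is the graph of $P$ between the two eigenspaces of $J$. Hence $P\mapsto L_P$ identifies $O(n)$ with the manifold of maximal isotropic subspaces. Put $d(P,M)=\dim\ker(P-M)=\dim(L_P\cap L_M)$. The normal form of an orthogonal matrix shows that

$$d(P,M)\equiv n \pmod 2\quad\Longleftrightarrow\quad \det P=\det M. \tag{1}$$

The matrix $O_M=(V_M\;\;V_{-M})$ lies in $G\cap O(2n)$ and satisfies $O_MV_P=V_{MP}$.

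**Definition 3.** Let $\mathcal X$ be the set of symmetric positive definite elements of $G$. For $\Theta\in\mathcal X$, put

$$\ell_P(\Theta)=\tfrac12\log\det(V_P^{\mathsf T}\Theta V_P).$$

Elements of $\mathcal X$ satisfy $J\Theta J=\Theta^{-1}$, so $\mathcal X$ is closed under real powers. If $g\in G$ and $L_{P'}=gL_P$, then

$$\ell_{P'}(\Theta)=\ell_P(g^{\mathsf T}\Theta g)-\ell_P(g^{\mathsf T}g). \tag{2}$$

We embed the Cayley parameters in $\mathcal X$ by

$$\Theta_{M,\kappa}=O_M\operatorname{diag}(\epsilon I,\epsilon^{-1}I)\,O_M^{\mathsf T}.$$

With $R=M^{\mathsf T}P$, one finds $V_P^{\mathsf T}\Theta_{M,\kappa}V_P=(I-\kappa R)^{\mathsf T}(I-\kappa R)/(1-\kappa^2)$. If $R$ has eigenvalues $e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_n}$, it follows that

$$\ell_P(\Theta_{M,\kappa})=-\frac{\log f_n(P;M,\kappa)}{n-1}=\frac12\sum_{j=1}^n\log\Big(\epsilon\cos^2\frac{\theta_j}2+\epsilon^{-1}\sin^2\frac{\theta_j}2\Big). \tag{3}$$

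**Remark 1.** The Cayley parameters form a union of geodesic rays from $I$, whose directions are the positive multiples of rotations. For $n\geq3$ this cone of directions is not convex, so the family is not a geodesically convex subset of $\mathcal X$.

### 2.3 Determinant Identities

The first lemma is standard; compare [2, Proposition 1].

**Lemma 1.** Let $H$ be symmetric, let $K$ be a subspace, and put $h(t)=\log\det (e^{tH})_K$. Then $h$ is affine if $H$ preserves $K$, and strictly convex otherwise. Moreover $h'(0)=\operatorname{tr}H_K$ and $h''(0)=|\Pi_{K^\perp}H\Pi_K|^2$.

*Proof.* Let $w$ be the exterior product of an orthonormal basis of $K$. Then $e^{h(t)}=\langle w,(\wedge e^{tH})w\rangle$ is a positive combination of exponentials. Only one exponent occurs exactly when $w$ is an eigenvector, that is, when $K$ is invariant. The derivatives follow by Taylor expansion. ∎

The relation $J\Theta J=\Theta^{-1}$ shows that each $\Theta\in\mathcal X$ is the matrix of a quadratic form

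$$x^{\mathsf T}Sx+(y-Bx)^{\mathsf T}S^{-1}(y-Bx),\qquad S=\Theta_{22}^{-1},\quad B=-\Theta_{22}^{-1}\Theta_{21}\in\mathfrak{so}(n).$$

We call $(S,B)$ the *coordinates* of $\Theta$.

**Lemma 2.** Let $Y_1,\dots,Y_N\in O(n)$ be symmetric, put $K_i=\ker(Y_i-I)$, and assume $\sum_i\dim K_i=Nn/2$. Then

$$\sum_i\ell_{Y_i}(\Theta)=\Phi(S)+\frac12\sum_i\log\det(I+a_i^{\mathsf T}a_i),\qquad a_i=S_{K_i}^{-1/2}B_{K_i}S_{K_i}^{-1/2}, \tag{4}$$

where $\Phi(S)=\sum_i\log\det S_{K_i}-\frac N2\log\det S$ is invariant under scaling of $S$.

If $\sum_iY_i=0$, then $\Phi(S)\geq0$, with equality exactly when $S$ commutes with every $Y_i$. In that case the Hessian of $\Phi$ at $I$ is $Q(H)=\sum_i|\Pi_{K_i^\perp}H\Pi_{K_i}|^2$.

*Proof.* Dropping the index, we have $L_Y=K\oplus K^\perp$. Taking a Schur complement, the determinant of the form on this space is

$$\det (S^{-1})_{K^\perp}\cdot\det(S_K+B_K^{\mathsf T}S_K^{-1}B_K).$$

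Jacobi's identity $\det(S^{-1})_{K^\perp}=\det S_K/\det S$ gives (4). If $\sum_iY_i=0$, then $\sum_i\Pi_{K_i}=\frac N2I$, so $t\mapsto\Phi(e^{tH})$ has derivative zero at $0$. The remaining claims follow from Lemma 1. ∎

The inequality $\Phi\geq0$ is the Gaussian case of the geometric Brascamp–Lieb inequality.

## 3 Maximum Likelihood for Cayley Distributions

### 3.1 Problem Statement

Let $P_1,\dots,P_N$ be independent draws from a law on $SO(n)$ with a positive density, such as a Cayley distribution. Thus "almost surely" means "for Haar-almost every sample". Write

$$L_i=L_{P_i},\qquad \ell(\Theta)=\sum_i\ell_{P_i}(\Theta),\qquad \ell(M,\kappa)=\ell(\Theta_{M,\kappa}).$$

By (3), a *maximum likelihood estimate* (MLE) is a minimizer of $\ell(M,\kappa)$ on $SO(n)\times[0,1)$. Define

$$N_n=\begin{cases}3&\text{if } n\equiv2\pmod4,\\ 7&\text{if } n=4,\\ 5&\text{otherwise.}\end{cases}$$

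**Definition 4.** The pair $(n,N)$ is *critical* if $n$ is odd and $N=4$, or if $4$ divides $n$ and $3\leq N<N_n$.

**Theorem 1.** Every pair $(n,N)$ with $n\geq2$ and $N\geq1$ falls under exactly one of the following cases.

1. If $N=1$, or if $n$ is odd and $N\leq3$, the likelihood is unbounded for every sample.
2. If $n$ is even and $N=2$, there are almost surely infinitely many MLEs.
3. If $(n,N)$ is critical, the likelihood is almost surely bounded, and an MLE exists with probability strictly between $0$ and $1$.
4. If $N\geq N_n$, the MLE almost surely exists and is unique.

| Dimension | Unbounded | Infinitely many MLEs | Critical | Unique MLE |
|---|---|---|---|---|
| $n\equiv2\pmod 4$ | $N=1$ | $N=2$ | none | $N\geq3$ |
| $n$ odd | $N\leq3$ | none | $N=4$ | $N\geq5$ |
| $n=4$ | $N=1$ | $N=2$ | $3\leq N\leq6$ | $N\geq7$ |
| $n=8,12,16,\dots$ | $N=1$ | $N=2$ | $N=3,4$ | $N\geq5$ |

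*Table 1: The four regimes of Theorem 1.*

### 3.2 Existence

As $\kappa\to1$, the likelihood gains from each direction on which $M$ agrees with an observation and loses from each of the others. The following quantity records the balance.

**Definition 5.** The *excess* of an isotropic subspace $U$ is

$$\sigma(U)=\sum_i\dim(U\cap L_i)-\frac N2\dim U.$$

We write $\sigma(M)=\sigma(L_M)$ and $\sigma^*=\max_{M\in SO(n)}\sigma(M)$.

**Proposition 1.** The limit $\ell(M,1)=\lim_{\kappa\to1}\ell(M,\kappa)$ is $+\infty$, finite or $-\infty$ according as $\sigma(M)$ is negative, zero or positive. The extended function is jointly lower semicontinuous in the sample and $(M,\kappa)\in SO(n)\times[0,1]$. Consequently the likelihood is bounded if and only if $\sigma^*\leq0$, and an MLE exists if $\sigma^*<0$.

**Proposition 2.** In case 1 of Theorem 1, $\sigma^*>0$ for every sample. In the other cases $\sigma^*\leq0$ almost surely, and in case 4 the inequality is almost surely strict.

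Both propositions are proved in Appendix A. The two special values of $N_n$ arise as follows.

**Case $n\equiv2\pmod4$.** For a generic sample with $N\geq3$, zero excess forces $M$ to agree with each observation on a subspace of dimension exactly $n/2$. This number is odd, which (1) forbids.

**Case $n=4$.** Agreeing with an observation on some plane is a single equation on the six-dimensional group $SO(4)$. Up to six such equations can have a common solution that persists under perturbation.

### 3.3 Uniqueness

**Proposition 3.**

(a) If $N\geq3$, almost every sample with $\sigma^*<0$ has exactly one MLE.

(b) If $n$ is even and $N=2$, almost every sample has infinitely many MLEs.

The proof is in Appendix B. For (a), we show that two distinct estimates would produce a symmetric matrix commuting with all the products $P_i^{\mathsf T}P_j$. Such a matrix is almost surely scalar, and this leads to a rotation of zero excess.

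### 3.4 Critical Sample Sizes

When $\sigma^*=0$, the values of $\ell$ at $\kappa=1$ compete with those in the interior, and Proposition 1 does not decide existence. We construct a sample on the border between existence and nonexistence, and perturb it in both directions.

Let $Y_1,\dots,Y_N\in SO(n)$ be symmetric with $\sum_iY_i=0$, and put $K_i=\ker(Y_i-I)$. Let $\mathfrak c$ be the space of symmetric matrices commuting with every $Y_i$. Let $\mathfrak n$ be the space of skew-symmetric matrices anticommuting with every $Y_i$. For $W\in\mathfrak{so}(n)$, put

$$g_W=\begin{pmatrix}I&W\\0&I\end{pmatrix}\in G,\qquad \Gamma_M=V_M^{\mathsf T}g_W^{\mathsf T}g_WV_M.$$

**Definition 6.** The tuple $(Y_1,\dots,Y_N;W)$ is *admissible* if the following conditions hold.

- **(A1)** $\dim\mathfrak n=\binom n2-\sum_i\binom{\dim K_i}2$.
- **(A2)** If $u\in\mathfrak n$, $s\in\mathbb R$ and $\{W,u\}-sW^2\in\mathfrak c$, then $u=0$ and $s=0$.
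- **(A3)** If $M\in SO(n)\cap(\mathfrak c+\mathfrak n)$ and $\Gamma_M$ commutes with every $M^{\mathsf T}Y_i$, then $M=I$.

The border sample is given by $L_i=g_WL_{Y_i}$. Conditions (A2) and (A3) make $(I,1)$ the only minimizer of its extended function $\ell$, and make this minimum nondegenerate. Condition (A1) ensures that our perturbations fill an open set of samples.

**Proposition 4.** Suppose an admissible tuple exists for $(n,N)$. Then there is a nonempty open set of samples with no MLE, and a nonempty open set of samples with an MLE.

**Proposition 5.** An admissible tuple exists for every critical pair $(n,N)$.

These are proved in Appendix C.

*Proof of Theorem 1.* Case 1 follows from Propositions 1 and 2. Case 2 is Proposition 3(b). Case 3 follows from Propositions 1, 2, 4 and 5. Case 4 follows from Propositions 1, 2 and 3(a). ∎

## 4 Comparison with the Möbius Family

For every $\Theta\in\mathcal X$, the function $P\mapsto e^{-(n-1)\ell_P(\Theta)}$ is a probability density on $SO(n)$ [17, §3.3.2]. We call these densities the *Möbius family*. For $n=2$ this is again the wrapped Cauchy family. For $n\geq3$ it has $n^2$ parameters.

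**Theorem 2.** Let $n\geq3$. The function $\ell$ almost surely has exactly one minimizer on $\mathcal X$ if and only if

$$N\geq\begin{cases}7&\text{if }n=4,\\6&\text{if }n=6,\\5&\text{otherwise.}\end{cases}$$

The proof is in Appendix D. For $n\geq3$, restricting the Möbius family to the Cayley family therefore lowers the threshold exactly when $n\equiv2\pmod4$.

**Remark 2.** The case $n=3$ recovers Tyler's threshold [18]. For $n=4$ and $n\geq6$, the numbers agree with the base sizes of $SO_{2n}$ acting on maximal isotropic subspaces over an algebraically closed field, computed by Burness, Guralnick and Saxl [5, Theorem 4]. We do not use that result.

## 5 Conclusion and Future Directions

A Cayley distribution can be fitted from a number of rotations that does not grow with the dimension. The exact number is three, five or seven, and it is governed by the subspaces on which one rotation can agree with several others.

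Several questions remain. At the critical sizes we have not computed the probability that an MLE exists, nor decided whether it is then unique. Our uniqueness theorem concerns the global optimum and does not provide an efficient algorithm for finding it. It would also be useful to know how accurate the estimate is when $N$ is fixed and $n$ grows.

## References

1. C. Améndola, K. Kohn, P. Reichenbach and A. Seigal. Invariant theory and scaling algorithms for maximum likelihood estimation. arXiv:2003.13662.
2. C. Auderset, C. Mazza and E. A. Ruh. Grassmannian estimation. arXiv:0809.3697.
3. C. Auderset, C. Mazza and E. A. Ruh. Angular Gaussian and Cauchy estimation. *J. Multivariate Anal.* 93 (2005), 180–197.
4. B. Béri. Generalization of the Poisson kernel to the superconducting random-matrix ensembles. *Phys. Rev. B* 79 (2009), 214506.
5. T. C. Burness, R. M. Guralnick and J. Saxl. On base sizes for algebraic groups. arXiv:1310.1569.
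6. J. B. Copas. On the unimodality of the likelihood for the Cauchy distribution. *Biometrika* 62 (1975), 701–704.
7. G. Cox. Almost sure uniqueness of a global minimum without convexity. arXiv:1803.02415.
8. H. Derksen and V. Makam. Maximum likelihood estimation for matrix normal models via quiver representations. *SIAM J. Appl. Algebra Geom.* 5 (2021), 338–365.
9. M. Drton, S. Kuriki and P. Hoff. Existence and uniqueness of the Kronecker covariance MLE. arXiv:2003.06024.
10. R. Flüge and E. A. Ruh. Barycenter and maximum likelihood. *Differential Geom. Appl.* 24 (2006), 660–669.
11. P. Gillespie, L. Bou Hamdan, I. Schizas, D. L. Boothe and V. Maroulas. Bayesian sheaf neural networks. arXiv:2410.09590.
12. M. Kapovich, B. Leeb and J. J. Millson. Convex functions on symmetric spaces, side lengths of polygons and stability inequalities for weighted configurations at infinity. arXiv:math/0311486.
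13. S. Kato and P. McCullagh. Möbius transformation and a Cauchy family on the sphere. arXiv:1510.07679.
14. J. T. Kent and D. E. Tyler. Maximum likelihood estimation for the wrapped Cauchy distribution. *J. Appl. Stat.* 15 (1988), 247–254.
15. C. A. León, J.-C. Massé and L.-P. Rivest. A statistical model for random rotations. *J. Multivariate Anal.* 97 (2006), 412–430.
16. T. Sei, H. Shibata, A. Takemura, K. Ohara and N. Takayama. Properties and applications of Fisher distribution on the rotation group. arXiv:1110.0721.
17. P. Ševera. The geometry of the maximum likelihood of Cauchy-like distributions. arXiv:2311.07165.
18. D. E. Tyler. Statistical analysis for the angular central Gaussian distribution on the sphere. *Biometrika* 74 (1987), 579–589.

## Appendix A: Section 3.2 Proofs

**Proof of Proposition 1.** By (3), as $\kappa\to1$,

$$\ell(M,\kappa)=\sigma(M)\log\epsilon+\sum\log|\sin(\theta/2)|+o(1).$$

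The sum runs over the eigenvalues $e^{\mathrm i\theta}\neq1$ of all the matrices $M^{\mathsf T}P_i$. This gives the limit.

Semicontinuity needs proof only at a point $((P_i^0),M^0,1)$ with excess $\sigma^0\leq0$. For nearby data, consider the argument of each logarithm in (3). Bound it below by $\epsilon$ for the $d(P_i^0,M^0)$ eigenvalues of $M^{\mathsf T}P_i$ nearest to $1$, and by $\epsilon^{-1}\sin^2(\theta/2)$ for the others. We obtain

$$\ell(M,\kappa)\geq\sigma^0\log\epsilon+b((P_i),M),$$

where $b$ is continuous near the given point and equals $\ell(M^0,1)$ there if $\sigma^0=0$. The bound passes to the limit $\kappa=1$ and proves semicontinuity. The last assertions follow because $SO(n)\times[0,1]$ is compact. ∎

**Lemma 3.** Almost every sample has the following property. If $U$ is isotropic of dimension $r$ and $d_i=\dim(U\cap L_i)$, then

$$\sum_i\Big[d_i(n-r)+\binom{d_i}2\Big]\leq2r(n-r)+\binom r2. \tag{5}$$

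*Proof.* The right side is the dimension of the manifold of isotropic $r$-planes. Fix $U$. A maximal isotropic $L$ with $\dim(U\cap L)=d$ is determined by $D=U\cap L$ and a maximal isotropic subspace of $D^\circ/D$. These $L$ therefore form a set of dimension at most

$$d(r-d)+\binom{n-d}2=\binom n2-d(n-r)-\binom d2.$$

If $r,d_1,\dots,d_N$ violate (5), the corresponding pairs consisting of $U$ and a sample form a semialgebraic set of dimension less than $N\binom n2$. Its projection to $SO(n)^N$ is null. ∎

**Lemma 4.** Let $n\geq3$ and $N\geq5$, with $(n,N)\notin\{(4,5),(4,6),(6,5)\}$. Almost surely, $\sigma(U)<0$ for every nonzero isotropic $U$.

*Proof.* Assume (5) and $\sum_id_i\geq Nr/2$. The summand in (5) is convex in $d_i$ and increasing on $[\frac12,\infty)$. Jensen's inequality therefore gives

$$(N-4)(4n-3r-2)\leq4.$$

Under our hypotheses, three possibilities remain. When $r=n$, all the $d_i$ have the same parity by (1).

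*$n=r=3$.* Here $\sum_i\binom{d_i}2\leq3$. Thus $\sum_id_i\leq N+2$ if the $d_i$ are odd, and $\sum_id_i\leq6$ if they are even. Both bounds are less than $3N/2$.

*$n=r=N=5$.* Here $\sum_id_i\geq13$ and $\sum_i\binom{d_i}2\leq10$. But $\binom d2\geq\frac32(d-1)$ for odd $d$, and $\binom d2\geq\frac52d-4$ for even $d$. Either bound gives $\sum_i\binom{d_i}2\geq12$.

*$n=3$, $r=2$, $N=5$.* Here (5) forces every $d_i=1$. The two isotropic lines of $U^\circ/U$ give two maximal isotropic subspaces containing $U$. By (1), one of them is $L_M$ with $\det M=-1$. Each $d(P_i,M)$ is then even and positive, so $\sigma(L_M)>0$. This was excluded in the first case. ∎

**Proof of Proposition 2.** For $M\in SO(n)$, write $d_i=d(P_i,M)$.

*Upper bounds.* Let $n$ be even and $N\geq2$. Almost surely $P_i-P_j$ is invertible for all $i\neq j$, and then $d_i+d_j\leq n$. Hence $\sigma(M)\leq0$. For $N\geq3$, equality forces every $d_i=n/2$, which contradicts (1) if $n\equiv2\pmod4$. All other instances of case 4 are covered by Lemma 4.

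Let $n$ be odd and $N=4$. The $d_i$ are odd, so $\sigma(M)>0$ implies $\sum_id_i\geq2n+2$. By convexity $\sum_i\binom{d_i}2\geq(n^2-1)/2>\binom n2$, contrary to (5).

*Lower bounds.* If $N=1$, or if $N=2$ and $n$ is odd, then $M=P_1$ has positive excess, using (1) in the second case. Now let $N=3$.

If $U$ is isotropic, the images of $L_i\cap U^\circ$ in $U^\circ/U$ are maximal isotropic. For isotropic $\Lambda\supseteq U$ we have $\sigma(\Lambda)=\sigma(U)+\sigma'(\Lambda/U)$, where $\sigma'$ is the excess for these images.

We claim that any three maximal isotropic subspaces admit a maximal isotropic subspace of nonnegative excess. By induction on the dimension, it suffices to find a nonzero isotropic $U$ with $\sigma(U)\geq0$. If two of the subspaces meet, take a line in their intersection. Otherwise write a nonzero $x_3\in L_3$ as $x_1+x_2$ with $x_i\in L_i$. The span of $x_1$ and $x_2$ is an isotropic plane meeting all three. This proves the claim.

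For odd $n$, the three intersections $L_i\cap L_j$ are nonzero by (1). If they share a line, let $U$ be that line. Otherwise choose a nonzero vector in each; these span a three-dimensional isotropic $U$ meeting each $L_i$ in dimension at least two. In both cases $\sigma(U)\geq3/2$. Applying the claim in $U^\circ/U$ gives $M\in O(n)$ with $\sigma(L_M)\geq3/2$.

If $\det M=1$ we are done. Otherwise choose $x\in L_1\setminus L_M$ and put $\Lambda=(L_M\cap x^\circ)+\mathbb Rx$. This maximal isotropic subspace meets $L_M$ in dimension $n-1$, so by (1) it corresponds to a rotation. Passing from $L_M$ to $\Lambda$ raises $d_1$ by one and lowers each of $d_2,d_3$ by at most one. Hence $\sigma(\Lambda)\geq1/2$. ∎

## Appendix B: Proof of Proposition 3

**Part (a).** The condition $\sigma^*<0$ is open, since kernel dimension is upper semicontinuous and $SO(n)$ is compact. By Proposition 1, near a sample satisfying it, all minimizers lie in a fixed compact set $\{\kappa\leq\kappa_0\}$ with $\kappa_0<1$. The minimum value is therefore a locally Lipschitz function of the sample. By Rademacher's theorem we may assume that it is differentiable at our sample.

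We may also assume that every symmetric matrix commuting with $P_1^{\mathsf T}P_2$ and $P_1^{\mathsf T}P_3$ is scalar, because this condition is Zariski open and nonempty. For an example, let the first product rotate the coordinate planes $(1,2),(3,4),\dots$ through distinct angles in $(0,\pi)$, and let the second do the same for $(2,3),(4,5),\dots$.

Suppose $\Theta_1\neq\Theta_2$ are both minimizers, with parameters $(M_1,\kappa_1)$ and $(M_2,\kappa_2)$, where $\kappa_1\geq\kappa_2$. Put $\Delta=\Theta_2^{-1}\Theta_1$.

*Step 1: $\Delta$ preserves each $L_i$.* As functions of the sample, $\ell(\Theta_1)$ and $\ell(\Theta_2)$ both touch the minimum value from above, so they have the same differential. Thus each $P_i$ is a critical point of $P\mapsto\ell_P(\Theta_1)-\ell_P(\Theta_2)$.

Put $\Theta=\Theta_2^{-1/2}\Theta_1\Theta_2^{-1/2}\in\mathcal X$, $K=\Theta_2^{1/2}L_i$ and $h(t)=\log\det(\Theta^t)_K$. Along the curve $L_{P(t)}=\Theta_2^{-1/2}\Theta^{t/2}K$ through $L_i$, we have

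$$\ell_{P(t)}(\Theta_1)-\ell_{P(t)}(\Theta_2)=\tfrac12\big(h(t+1)-h(t)\big).$$

Hence $h'(1)=h'(0)$. By Lemma 1, $\Theta$ preserves $K$, which means that $\Delta$ preserves $L_i$.

*Step 2: $\Delta+\Delta^{-1}$ is scalar.* Write $\Theta_j=\alpha_jI-\beta_jD_j$, where

$$D_j=O_{M_j}\operatorname{diag}(I,-I)O_{M_j}^{\mathsf T},\qquad \alpha_j=\tfrac12(\epsilon_j^{-1}+\epsilon_j),\qquad\beta_j=\tfrac12(\epsilon_j^{-1}-\epsilon_j).$$

Then $\Theta_j^{-1}=\alpha_jI+\beta_jD_j$, and so

$$\Delta+\Delta^{-1}=2\alpha_1\alpha_2I-\beta_1\beta_2\{D_1,D_2\}. \tag{6}$$

Each $D_j$ is symmetric and anticommutes with $J$. The matrix (6) is therefore symmetric and commutes with $J$, so it acts on the two eigenspaces of $J$ by symmetric matrices $H$ and $H'$. It preserves the graph of each $P_i$, which means that $H'P_i=P_iH$. Thus $H$ commutes with $P_1^{\mathsf T}P_2$ and $P_1^{\mathsf T}P_3$. It follows that $H$ is scalar and $H'=H$.

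*Step 3: a rotation of zero excess.* The matrix $\Delta\neq I$ is conjugate in $G$ to $\Theta$. By Step 2 it has exactly two eigenvalues, $\lambda<1$ and $\lambda^{-1}$, and their eigenspaces are maximal isotropic. Write the $\lambda$-eigenspace as $L_M$ with $M\in O(n)$.

If $\kappa_2=0$, then $M=M_1$. If $\kappa_2>0$, then $\{D_1,D_2\}$ is scalar by (6). Now decrease $\kappa_2$ to zero, keeping the other parameters fixed. The matrix $\Delta+\Delta^{-1}$ stays scalar and $\Delta$ stays different from $I$. The eigenspace therefore moves continuously from $L_M$ to $L_{M_1}$. In either case $M\in SO(n)$.

Finally, since $\Theta_1=\Theta_2\Delta$ and $\Delta$ preserves each $L_i$,

$$0=\ell(\Theta_1)-\ell(\Theta_2)=\frac12\sum_i\log\det(\Delta|_{L_i})=\sigma(M)\log\lambda.$$

This contradicts $\sigma^*<0$.

**Part (b).** The Cayley family is preserved by translations and by orthogonal conjugation. Almost surely, we may thus assume that $P_1=I$ and that $P_2$ is a direct sum of plane rotations through angles $\phi_b\in(0,\pi)$. Since $\det\Theta=1$, Fischer's inequality gives

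$$\ell(\Theta)\geq\log|\det(V_{P_1}\;\;V_{P_2})|,$$

with equality if $V_{P_1}^{\mathsf T}\Theta V_{P_2}=0$.

Let $M$ rotate the same planes through angles $\mu_b$. The $b$th block of $V_{P_1}^{\mathsf T}\Theta_{M,\kappa}V_{P_2}$ is a rotation multiplied by

$$\epsilon\cos\frac{\mu_b}2\cos\frac{\phi_b-\mu_b}2-\epsilon^{-1}\sin\frac{\mu_b}2\sin\frac{\phi_b-\mu_b}2.$$

For small $\epsilon$ this changes sign between $\mu_b=0$ and $\mu_b=\phi_b/2$. Hence every $\kappa$ sufficiently close to $1$ occurs in some MLE. ∎

## Appendix C: Section 3.4 Proofs

**Proof of Proposition 4.**

*Step 1: a parameterization of nearby samples.* For $u\in\mathfrak{so}(n)$,

$$\sum_i\big(|u_{K_i}|^2-|u_{K_i^\perp}|^2\big)=\sum_i\operatorname{tr}(Y_iu^{\mathsf T}u)=0.$$

So the maps $u\mapsto(u_{K_i})_i$ and $u\mapsto(u_{K_i^\perp})_i$ both have kernel $\mathfrak n$. Their targets $\bigoplus_i\mathfrak{so}(K_i)$ and $\bigoplus_i\mathfrak{so}(K_i^\perp)$ have equal dimension, because $\sum_i\dim K_i=Nn/2$. By (A1), both maps are surjective.

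Let $\omega=(g,K_1',\dots,K_N')$, with $g\in G$, range over a neighborhood of $\omega_0=(g_W,K_1,\dots,K_N)$. Put $Y_i'=2\Pi_{K_i'}-I$, and assign to $\omega$ the sample given by $L_i=gL_{Y_i'}$. It lies in $SO(n)^N$, since $g_W$ is in the identity component of $G$.

This assignment is a submersion near $\omega_0$. By equivariance, it suffices to check this at $(I,K_1,\dots,K_N)$. Tangent vectors at $K_i\oplus K_i^\perp$ are skew forms on that space. Moving $K_i$ produces an arbitrary mixed component. The shears $(x,y)\mapsto(x,y+ux)$ and $(x,y)\mapsto(x+uy,y)$ produce the components $(u_{K_i})_i$ and $(u_{K_i^\perp})_i$, which are arbitrary by surjectivity.

It is therefore enough to find two open sets of $\omega$. By (2), we may replace $\ell$ by

$$F_\omega(M,\kappa)=\sum_i\ell_{Y_i'}(g^{\mathsf T}\Theta_{M,\kappa}\,g),$$

which differs from it by a continuous function of $\omega$. We extend $F_\omega$ to $\kappa=1$ as in Proposition 1. Lemma 2 gives $F_{\omega_0}\geq0$.

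*Step 2: $F_{\omega_0}$ vanishes only at $(I,1)$.* Suppose first that it vanishes at a point with $\kappa<1$, and put $\Theta=\Theta_{M,\kappa}$. Since $JV_{Y_i}=V_{-Y_i}$, we can apply Lemma 2 to the matrices $-Y_i$. It shows that $Jg_W^{\mathsf T}\Theta g_WJ$ has coordinates $(S,u)\in\mathfrak c\times\mathfrak n$. With $A=W+u$, this means that

$$\Theta=\begin{pmatrix}S^{-1}&-S^{-1}A\\ AS^{-1}&S-AS^{-1}A\end{pmatrix}.$$

But $\Theta+J\Theta J=(\epsilon+\epsilon^{-1})I$. Hence $A$ commutes with $S$, and

$$A^2=I+S^2-(\epsilon+\epsilon^{-1})S\in\mathfrak c.$$

Since $u^2\in\mathfrak c$, we get $W^2+\{W,u\}\in\mathfrak c$, contrary to (A2).

Suppose next that $F_{\omega_0}(M,1)=0$, so that $\sigma(M)=0$. Define $M'\in SO(n)$ by $L_M=g_WL_{M'}$. Then

$$0=\sum_i\operatorname{tr}(M'^{\mathsf T}Y_i)\geq\sum_i\big(2d(Y_i,M')-n\big)=2\sigma(M)=0.$$

Each $M'^{\mathsf T}Y_i$ therefore has only the eigenvalues $\pm1$, and so is symmetric. It follows that the symmetric part of $M'$ lies in $\mathfrak c$ and its skew part lies in $\mathfrak n$.

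The element $q=O_M^{\mathsf T}g_WO_{M'}$ of $G$ preserves $\mathbb R^n\oplus0$. Hence

$$q=\begin{pmatrix}\alpha&\beta\\0&\alpha^{-\mathsf T}\end{pmatrix},\qquad\alpha^{\mathsf T}\alpha=\Gamma_{M'},$$

and

$$F_{\omega_0}(M,\kappa)=\sum_i\ell_{M'^{\mathsf T}Y_i}\big(q^{\mathsf T}\operatorname{diag}(\epsilon I,\epsilon^{-1}I)\,q\big).$$

The argument on the right has coordinates $S=\epsilon(\Gamma_{M'}+O(\epsilon^2))$ and $B=O(\epsilon^2)$. Apply Lemma 2 to the matrices $M'^{\mathsf T}Y_i$ and let $\epsilon\to0$. We find that their function $\Phi$ vanishes at $\Gamma_{M'}$, so $\Gamma_{M'}$ commutes with all of them. By (A3), $M'=I$, and hence $M=I$.

*Step 3: local coordinates.* Put $s=\epsilon^2$ and

$$T=g^{\mathsf T}O_M\operatorname{diag}(sI,I)O_M^{\mathsf T}g,\qquad\Sigma=T_{22}^{-1},\qquad B=-T_{22}^{-1}T_{21}.$$

The coordinates of $g^{\mathsf T}\Theta_{M,\kappa}g$ are $(\epsilon\Sigma,B)$. Both $\Sigma$ and $B$ are analytic near $(g,M,s)=(g_W,I,0)$, including for negative $s$, where $B$ remains skew by analyticity.

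Take $g=g_W$ and $M=C(-A)$, so that $L_M=\{(x,Ax)\}$. Up to $O(|A|^2+s^2)$, the quadratic form of $T$ is

$$|y-A(x+Wy)|^2+s|x+Wy|^2.$$

To the same order, $B=A+sW$ and $\Sigma=I+\{W,A\}+sW^2$. By the inverse function theorem, we may use $(B,s)$ in place of $(M,s)$ for all $g$ near $g_W$. At $g=g_W$,

$$\Sigma=I+\{W,B\}-sW^2+O(|B|^2+s^2). \tag{7}$$

Let $\chi_\omega(B,s)=\Phi(\Sigma)$, where $\Phi$ is formed from the spaces $K_i'$. This function is smooth in $(\omega,B,s)$. Let $\mathfrak n_\omega$ be the kernel of $u\mapsto(u_{K_i'})_i$. It varies smoothly with $\omega$, by the surjectivity in Step 1. Write $B=u+v$ with $u\in\mathfrak n_\omega$ and $v\perp\mathfrak n_\omega$.

For $s>0$, formula (4) shows that $F_\omega=\chi_\omega$ when $v=0$. It also shows that

$$F_\omega\geq\chi_\omega(B,s)+2c_1\min(1,|v|^2/s) \tag{8}$$

for some $c_1>0$, uniformly near the base point. Here we used $\det(I+a^{\mathsf T}a)\geq1+|a|^2$ and the fact that $\sum_i|B_{K_i'}|^2$ is at least a constant multiple of $|v|^2$.

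*Step 4: a test for existence.* By (7) and Lemma 2, for $u\in\mathfrak n$,

$$\chi_{\omega_0}(u,s)=\tfrac12Q(\{W,u\}-sW^2)+O(|u|^3+|s|^3).$$

The kernel of $Q$ is $\mathfrak c$, so by (A2) this quadratic term is positive definite on $\mathfrak n\times\mathbb R$. Thus $\chi_\omega$ is uniformly convex near the origin of $\mathfrak n_\omega\times\mathbb R$. Its restriction to $\mathfrak n_\omega\times\{0\}$ has a critical point $u_\omega$ that depends smoothly on $\omega$, with $u_{\omega_0}=0$. Put

$$m_\omega=\chi_\omega(u_\omega,0),\qquad\tau_\omega=\partial_s\chi_\omega(u_\omega,0),\qquad\gamma_\omega=|\nabla\chi_\omega(u_\omega,0)|,$$

where the gradient is taken in all the variables $(B,s)$. These three functions are continuous and vanish at $\omega_0$.

Let $r^2=|u-u_\omega|^2+s^2$. After decreasing $c_1$, Taylor's theorem gives a uniform constant $c_2$ such that

$$\chi_\omega(u,s)\geq m_\omega+\tau_\omega s+c_1r^2,$$

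$$\chi_\omega(u+v,s)\geq\chi_\omega(u,s)-(\gamma_\omega+c_2r)|v|-c_2|v|^2.$$

Fix $\rho\leq1$ so small that these estimates and (8) hold for $|B|^2+s^2\leq\rho^2$, and that $(c_2+c_2^2/(4c_1))\rho\leq c_1$. On the part of this ball where $s>0$, we have

$$c_2r|v|\leq c_1r^2+\frac{c_2^2}{4c_1}|v|^2,\qquad |v|^2\leq\rho\min(1,|v|^2/s).$$

Combining the estimates gives

$$F_\omega\geq m_\omega+\tau_\omega s-\gamma_\omega|v|+c_1\min(1,|v|^2/s).$$

Take $\omega$ so close to $\omega_0$ that $\gamma_\omega\leq c_1$ and $|u_\omega|<\rho$. The last two terms then have nonnegative sum if $|v|^2\geq s$. Otherwise their sum is at least $-\gamma_\omega^2s/(4c_1)$. Therefore, throughout the half-ball,

$$F_\omega\geq m_\omega+\Big(\tau_\omega-\frac{\gamma_\omega^2}{4c_1}\Big)s. \tag{9}$$

For $\omega$ near $\omega_0$, the closed half-ball contains a fixed neighborhood of $(M,\kappa)=(I,1)$. By Step 2, lower semicontinuity and compactness, there is $c_0>0$ such that $F_\omega\geq c_0>m_\omega$ outside the half-ball, for all $\omega$ close enough to $\omega_0$. Along $B=u_\omega$, on the other hand, $F_\omega=m_\omega+\tau_\omega s+O(s^2)$. We draw two conclusions.

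- If $\tau_\omega>\gamma_\omega^2/(4c_1)$, the infimum over $\kappa<1$ equals $m_\omega$ and is not attained. There is no MLE.
- If $\tau_\omega<0$, the infimum is less than $m_\omega$. By (9), a minimizing sequence eventually stays in the half-ball with $s$ bounded away from zero. An MLE exists.

*Step 5: both alternatives occur.* Put $Z=\exp(-\delta W^2/2)$, and take $K_i'=K_i$ and $g=g_W\operatorname{diag}(Z,Z^{-1})$. This replaces $(\Sigma,B)$ by $(Z\Sigma Z,ZBZ)$, so (7) becomes

$$\Sigma=I+\{W,B\}-(s+\delta)W^2+O(|B|^2+s^2+\delta^2).$$

On $\mathfrak n\times\mathbb R$, the function $\chi_\omega$ is therefore $\frac12Q(\{W,u\}-(s+\delta)W^2)$ plus a smooth remainder of third order in $(u,s,\delta)$. Let

$$p=\min_{u\in\mathfrak n}Q(\{W,u\}-W^2),$$

attained at $u_1$. By (A2), $p>0$. The implicit function theorem gives $u_\omega=\delta u_1+O(\delta^2)$. The matrix $\{W,u_1\}-W^2$ is $Q$-orthogonal to $\{W,u\}$ for every $u\in\mathfrak n$, and so

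$$\tau_\omega=p\,\delta+O(\delta^2),\qquad\gamma_\omega=O(|\delta|).$$

The first alternative holds for small $\delta>0$, and the second for small $\delta<0$. Both are open conditions on $\omega$, so Step 1 completes the proof. ∎

**Proof of Proposition 5.** Put

$$R_\phi=\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{pmatrix},\qquad \mathsf j=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

The matrix $\mathsf j$ anticommutes with every $R_\phi$. Expanding the definition of $\Gamma_M$ gives

$$4\Gamma_M=4I+E+E^{\mathsf T}-(I-M)^{\mathsf T}W^2(I-M),\qquad E=(I+M)^{\mathsf T}W(I-M). \tag{10}$$

**Case 1: $N=4$.** Write $n=2m$ with $m$ even, or $n=2m+3$ with $m\geq0$. Split $\mathbb R^n$ into $m$ coordinate planes and, for odd $n$, three coordinate lines. Choose distinct angles $\phi_b\in(0,\pi/2)$. On plane $b$, let

$$(Y_1,Y_2,Y_3,Y_4)=(R_0,-R_0,R_{\phi_b},-R_{\phi_b}).$$

On the three lines, use the four diagonal sign matrices of determinant $(-1)^m$. Then each $Y_i$ lies in $SO(n)$, and $\sum_iY_i=0$.

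The product $Y_1Y_3$ rotates plane $b$ through $-\phi_b$. On the lines, the products $Y_iY_k$ give all sign matrices of determinant one. A matrix commuting with all the products is therefore block diagonal, with plane blocks in $\mathbb RI+\mathbb R\mathsf j$. It follows that $\mathfrak c$ consists of the block scalar matrices, and that $\mathfrak n$ has one summand $\mathbb R\mathsf j$ for each plane.

For even $n$, every $K_i$ has dimension $m$. For odd $n$, the numbers $\dim K_i-m$ are $3,1,1,1$ or $0,2,2,2$. In each case the right side of (A1) equals $m$, so (A1) holds.

Choose $W$ so that all off-diagonal entries of $W$ and $W^2$ are nonzero, and so that $\mathsf jW_{bb'}$ and $W_{bb'}\mathsf j$ are linearly independent for distinct planes $b,b'$. Since $n\geq3$, a generic $W$ has these properties.

For (A2), take two distinct coordinates in the same plane, or among the three lines. The corresponding entry of $\{W,u\}$ vanishes and that of $W^2$ does not, so $s=0$. The off-diagonal blocks now give $u_bW_{bb'}+W_{bb'}u_{b'}=0$. There are at least two blocks, so our choice of $W$ forces $u=0$.

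For (A3), note that $M$ is block diagonal, with rotations $M_b$ on the planes and signs on the lines. The symmetric matrix $\Gamma_M$ commutes with $(M^{\mathsf T}Y_i)^{-1}(M^{\mathsf T}Y_k)=Y_iY_k$, so it is block scalar. On plane $b$, the block of $E+E^{\mathsf T}$ is scalar. By (10), so is $(I-M_b)^{\mathsf T}(W^2)_{bb}(I-M_b)$. Since $I-M_b$ is a multiple of a rotation and $(W^2)_{bb}$ is not scalar, we get $M_b=I$.

Thus $M$ is a diagonal sign matrix. If $M_{kk}=1$ and $M_{ll}=-1$, then (10) gives $(\Gamma_M)_{kl}=W_{kl}\neq0$, which is impossible. Hence $M=\pm I$. The negative sign is excluded by $M_b=I$ if $m\geq1$, and by the determinant if $n=3$.

**Case 2: $N=3$ and $n=2m$ with $m$ even.** Let $\Omega$ be a skew-symmetric orthogonal $m\times m$ matrix. Put

$$Y_i=R_{2\pi i/3}\otimes I_m\quad(i=1,2,3),\qquad W=\operatorname{diag}(2,1)\otimes\Omega.$$

Then $\mathfrak c=I_2\otimes\operatorname{Sym}_m$ and $\mathfrak n=\mathsf j\otimes\operatorname{Sym}_m$. Condition (A1) is the identity $\binom{m+1}2=\binom{2m}2-3\binom m2$.

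For (A2), the functional $\operatorname{tr}(Y_3\,\cdot\,)$ vanishes on $\mathfrak c$ and on every $\{W,u\}$, while $\operatorname{tr}(Y_3W^2)=-3m$. So $s=0$. With $u=\mathsf j\otimes y$, the lower left block of $\{W,u\}$ is $\Omega y+2y\Omega$, and it must vanish. Taking norms gives $y=0$.

For (A3), the matrices $X_i=M^{\mathsf T}Y_i=Y_iM$ are symmetric involutions with sum zero. Hence $X_3$ anticommutes with $X_1-X_2$, whose square is $3I$. Conjugating by $X_1-X_2$ shows that $\operatorname{tr}X_3=\operatorname{tr}(X_3\Gamma_M)=0$.

We have $(I-M)X_3=Y_3(M-I)$. Therefore

$$\operatorname{tr}(X_3E)=\operatorname{tr}\big(WY_3(M-M^{\mathsf T})\big)=0,$$

because $Y_3(M-M^{\mathsf T})$ is symmetric and $W$ is skew. Write $2I-M-M^{\mathsf T}=I_2\otimes x$, where $x$ is positive semidefinite. Then (10) gives

$$0=4\operatorname{tr}(X_3\Gamma_M)=\operatorname{tr}\big(W^2Y_3(I_2\otimes x)\big)=-3\operatorname{tr}x.$$

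So $x=0$ and $M=I$.

**Case 3: $n=4$ and $N\in\{5,6\}$.** Start from the tuple of Case 2 with $m=2$. For $N=5$, append the two matrices $\pm I_2\otimes R_0$. For $N=6$, append the three matrices $I_2\otimes R_{2\pi i/3}$. The spaces $\mathfrak c$ and $\mathfrak n$ can only shrink, so (A2) and (A3) persist.

Now $\mathfrak n$ consists of the matrices $\mathsf j\otimes y$ with $y$ symmetric and anticommuting with the appended $2\times2$ reflections. Its dimension is $1$ for $N=5$ and $0$ for $N=6$. This equals $6-N$, as (A1) requires. ∎

## Appendix D: Proof of Theorem 2

We first show that $\ell$ has exactly one minimizer on $\mathcal X$ if and only if $\sigma(U)<0$ for every nonzero isotropic $U$. This is the usual stability criterion, in the spirit of [2, 12], and we include a proof for our setting.

The elements of $\mathcal X$ are the matrices $e^H$ with $H$ symmetric and anticommuting with $J$. For $x>0$, let $U_x$ be the sum of the eigenspaces of $H$ with eigenvalue below $-x$. This space is isotropic, and $U_x^\circ$ is the sum of the eigenspaces with eigenvalue at most $x$.

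Choose a basis of $L_i$ adapted to the increasing filtration by eigenvalues, and assign to each vector the largest eigenvalue occurring in it. The growth rate of $2\ell_{P_i}(e^{tH})$ is the sum of these weights. The number of weights below $-x$ is $\dim(L_i\cap U_x)$. The number above $x$ is

$$n-\dim(L_i\cap U_x^\circ)=\dim U_x-\dim(L_i\cap U_x).$$

Consequently

$$\lim_{t\to\infty}\frac{\ell(e^{tH})}t=-\int_0^\infty\sigma(U_x)\,dx. \tag{11}$$

Suppose every nonzero isotropic subspace has negative excess. Then (11) is positive for all $H\neq0$. By Lemma 1 and compactness of the unit sphere of matrices $H$, the set $\{\ell\leq0\}$ is compact, so a minimizer exists. By (2) we may move it to $I$. A second minimizer $e^H$ would make the convex analytic function $t\mapsto\ell(e^{tH})$ constant, contradicting (11).

Conversely, suppose the minimizer is unique, and move it to $I$. By convexity, (11) is positive for all $H\neq0$. Taking $H=\Pi_{JU}-\Pi_U$ gives $\sigma(U)<0$.

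Sufficiency in Theorem 2 now follows from Lemma 4. For necessity, we need a nonzero isotropic subspace of nonnegative excess with positive probability. If $N\leq2$, take $L_1$. If $n$ is odd and $N=3$, use Proposition 2. If $(n,N)$ is critical, the samples with no Cayley MLE have $\sigma^*\geq0$ by Proposition 1. There remain the cases $n=2m$ with $m$ odd and $N\in\{3,4\}$, and the case $(n,N)=(6,5)$.

Let $K_1=\mathbb R^m\oplus0$ and $K_2=0\oplus\mathbb R^m$. Let $K_3$ and $K_4$ be the graphs of $I$ and $\operatorname{diag}(1,\dots,m)$. For $m=3$, let $K_5$ be the graph of the permutation matrix of a $3$-cycle.

A skew matrix with zero compressions to $K_1$ and $K_2$ has the form $\begin{pmatrix}0&y\\-y^{\mathsf T}&0\end{pmatrix}$. Its compression to the graph of a matrix $A$ vanishes exactly when $yA$ is symmetric. For $N=3,4,5$, the kernel of $u\mapsto(u_{K_i})_{i\leq N}$ thus corresponds to $y$ symmetric, $y$ diagonal and $y=0$, respectively. In each case its dimension is $\binom{2m}2-N\binom m2$, so the map is surjective.

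Put $Y_i=2\Pi_{K_i}-I$, which has determinant $-1$. Let $R_i$ range over the orthogonal matrices near $Y_i$ with $\dim\ker(R_i-I)=m$. These form a manifold whose tangent space at $Y_i$ is $\{uY_i:u\in\mathfrak{so}(n),\ u_{K_i}=0\}$. Let $M$ range over the orthogonal matrices of determinant $-1$. By the surjectivity just proved, the map

$$(M,R_1,\dots,R_N)\mapsto(MR_1,\dots,MR_N)\in SO(n)^N$$

is a submersion at every point where all $R_i=Y_i$. Its image therefore contains an open set of samples, and each of them has $\sigma(L_M)=0$ for some $M\in O(n)$. ∎
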